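# Large deviations of the number of steps performed by the self-dual simplex algorithm

Claude

*Autonomous unpublished manuscript*

We study the upper tail of the number $\nu$ of steps of the self-dual simplex algorithm, started at the vector of ones, on an $m\times n$ linear program with independent standard normal coefficients (Smale's model). Let $m,n\ge2$ and $N=m+n$. We prove that, for an absolute constant $C$ and all integers $T$ with $N^C\le T<2^{\min(m,n)}$, the probability that $\nu\ge T$ lies between $\exp\{-C\ln^3T\}$ and $\exp\{-\ln^3T/(C(\ln\ln T)^2)\}$. The upper bound holds for all $T\ge N^C$, so one fixed polynomial bounds $\nu$ except with superpolynomially small probability. For $m=n$ and fixed $0<\alpha<1$, the probability of at least $2^{\alpha n}$ steps is $\exp\{-\Theta(n^3)\}$.

*Key words:* Self-dual simplex, probabilistic analysis, large deviations, Klee–Minty cubes.

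## 1. Introduction

This paper is concerned with how often the self-dual simplex algorithm of Dantzig [8] and Lemke [12] is slow. We use the model of Smale [19], in which all the coefficients of a problem of order $m\times n$ are independent standard normal variates and the starting point is $e=(1,\dots,1)^{\mathrm T}$. Let $\nu$ be the number of steps, and let $N=m+n$.

Smale showed that the mean $\rho(m,n)=\mathbb E\nu$ is at most $c(m)(\ln n)^{m(m+1)}$. Megiddo [13] replaced this by a superexponential function of $m$ alone. In his conclusion he cautioned that computational experience reflects the bulk of the distribution, whereas the mean might be governed by rare, very long runs. He left open whether the mean is polynomial. Very long runs do occur, by the examples of Klee and Minty [11] and Murty [14, 15], so the underlying question is how rare they are.

Most later work estimates means. Lexicographic starting points give a quadratic mean [1, 2, 23], and shadow vertex methods have a polynomial mean on perturbed problems [20, 7, 10, 5]. Such results bound the probability of $T$ steps by a polynomial divided by $T$. Bonnet et al. [6] proved concentration of the shadow size of spherical random polytopes, when the number of constraints is at least exponential in the dimension. Outside linear programming, Röglin and Teng [16] bounded the higher moments of the number of Pareto optima, and Spielman and Yu [21] gave a quasi-polynomial lower bound on the probability of large growth in Gaussian elimination.

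We determine the tail of $\nu$ up to a factor $(\ln\ln T)^2$ in the exponent. For $m,n\ge2$ and integers $N^C\le T<2^{\min(m,n)}$, Theorems 4.7 and 5.2 give

$$\exp\{-C\ln^3T\}\ \le\ \Pr(\nu\ge T)\ \le\ \exp\Big\{-\frac{\ln^3T}{C(\ln\ln T)^2}\Big\}.$$

The extra factor disappears when $T$ is exponential in $N$. It follows that $(\mathbb E\nu^q)^{1/q}$ is bounded by one fixed polynomial for all $q\le(\ln N/\ln\ln N)^2$, and in particular that $\rho(m,n)$ is polynomial. For $m=n$, no polynomial bound holds once $q/\ln^2N\to\infty$.

The exponent 3 has a simple source. A Klee–Minty cube of dimension $r=\log_2T$ can be planted by prescribing about $r^2$ coefficients to $O(r)$ digits each. The upper bound shows that no other mechanism is much more likely. To prove it we call a basis *regular* if it satisfies four conditions. Section 3 shows that there are never many regular bases, and Section 4 shows that irregular ones are very unlikely to occur.

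The plan of counting well-behaved bases deterministically appears in the estimates of means in [10, 5]. Slowly varying densities are used in [7], and Proposition 4.3 is related to the estimate of multipliers in [4]. The change of variables in Proposition 4.4 is of the kind used in [19, 13]. Proposition 4.5 combines net and column-distance arguments familiar from [17]; the quadratic exponent for a single matrix goes back to Szarek [22].

## 2. Preliminaries

Throughout, $m,n\ge2$, and $C$ denotes a positive absolute constant whose value may change. Unmarked norms of vectors are Euclidean. We write $R^X$ for the vectors of $R^N$ supported in $X$, and $x_X$ for the projection of $x$ on $R^X$. Events of probability zero are ignored.

The algorithm considers the programs

$$\text{Maximize }(c-\lambda e)^{\mathrm T}u\quad\text{subject to}\quad Au\le b+\lambda e,\quad u\ge0.$$

It maintains an optimal basis while $\lambda$ decreases from $+\infty$, and stops at $0$ or at the least $\lambda$ for which an optimum exists. A *basis* is a set $B$ of $m$ of the $N$ columns of $[A\ I]$. It is *strictly optimal* if its basic variables and its nonbasic reduced costs are all positive. Let $\nu_0$ be the number of bases that are strictly optimal for some $\lambda>0$. The steps correspond to endpoints of their $\lambda$-intervals, so

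$$\nu_0-1\le\nu\le2\nu_0+1,\tag{2.1}$$

whether simplex pivots or Lemke pivots are counted. We use nothing else about $\nu$. In particular, $\nu<2^N$.

Define

$$L=\ker[A\ I],\qquad E=\{x:[A\ I]x\in\operatorname{span}(b,e)\},\qquad E^*=L^\perp+\operatorname{span}\{(c,0),(e,0)\}.$$

Both $E/L$ and $E^*/L^\perp$ have dimension at most 2. So do $\Pi_B=E\cap R^B$ and $\Pi_B^*=E^*\cap R^{B^c}$.

A *primal witness* of $B$ is a vector of $\Pi_B$ that is positive on $B$. A *dual witness* is a vector of $\Pi_B^*$ that is positive on $B^c$. A witness is *standard* if its largest coordinate is 1. Let $\mathcal B$ be the set of bases having both kinds of witness. Then $|\mathcal B|\ge\nu_0\ge1$.

Passing to the dual program $(-A^{\mathrm T},-c,-b)$ preserves the model and exchanges $(m,B,L,E)$ with $(n,B^c,L^\perp,E^*)$. Hence everything below has a dual version, in which the index set $X$ is also complemented.

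**Proposition 2.1.** *A finite set of vectors spanning a space of dimension $d$ contains $d$ vectors of which all the others are combinations with coefficients in $[-1,1]$.*

**Proof.** Choose $d$ vectors of maximal volume and apply Cramer's rule. (This is the barycentric spanner of [3].) ∎

We also use the standard fact (see [18]) that $s$ strict affine inequalities in $d$ variables have at most $\sum_{i\le d}\binom si$ patterns of truth values.

We now fix an integer $j$ and a real number $K$, and put

$$a=5j,\qquad k=\min\{N,\lceil j^2\ln K\rceil^4\},\qquad \ell=\ln(3k/j).$$

With a sufficiently large absolute constant $C_0$, we assume

$$6\le j\le N,\qquad N^{C_0}\le K\le2^N,\qquad j\ell\le\ln K.\tag{2.2}$$

Note that $\ell\ge1$. If $k<N$, then $k\ge3j^2$ and $\ln k\le2\ell$. We need five notions.

1. Two sets $X,B$ are *close* if $|X\setminus B|\le j^2$ and $|B\setminus X|\le j^2$.

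2. $U(X)$ is the span of the eigenvectors with eigenvalue below $K^{-2}$ of the quadratic form $\operatorname{dist}(\cdot,E)^2$ on $R^X$. Thus
$$\operatorname{dist}(z,U(X))\le K\operatorname{dist}(z,E)\qquad(z\in R^X).\tag{2.3}$$

3. The two *blocks* of $B$ are its structural indices and its slack indices. For a block $J$, let $Y_J\subseteq R^J$ be spanned by $e_J$ and the projection of $\Pi_B$, so that $\dim Y_J\le3$. We write $v^\perp$ for the component of $v_J$ orthogonal to $Y_J$.

4. A family of index sets is *$K'$-tame* if there is a subspace $W$ of dimension at most $j+1$ such that $\operatorname{dist}(z,W)\le K'\operatorname{dist}(z,E)$ for every $z$ supported in a member of the family.

5. Let the bases $B$ and $B'$ be close to $X$, and let $t\in\{1,2\}$. A *primal $t$-witness* of $B'$, relative to $(B,X)$, is a vector $x\in[0,1]^N$ supported in $B'$ such that at most $j^2$ of its coordinates in $B'$ are $\le1/K$, and
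$$\|x_{X^c}\|\le K^{-5},\qquad \operatorname{dist}(x-p,L)\le tK^{-5}\ \text{ for some }p\in\Pi_B\text{ with }\|p\|_\infty\le t.$$
Let $\mathcal N_t(B,X)$ be the set of bases close to $X$ that have both a primal and a dual $t$-witness.

Put $K_1=K^{C_1}$, where the absolute constant $C_1$ is chosen in Proposition 4.6. A basis $B\in\mathcal B$ is *regular* if it satisfies the following conditions and their dual versions.

- **(R1)** Every standard primal witness of $B$ has at most $j^2$ coordinates in $B$ that are $\le1/K$.
- **(R2)** For every $X$ close to $B$, $\dim U(X)\le\max(|X|-m,0)+7j$.
- **(R3)** Let $X\supseteq B$ be close to $B$, let $J$ be a block of $B$, and let $v\in U(X)$ have $\delta=\|v^\perp\|_\infty/k>0$. If $v_i\ge-\delta$ for all $i\in J$, then $v_i\le\delta$ for at most $k$ indices $i\in J$.
- **(R4)** For every $X$ close to $B$, the family of all $(m-a)$-subsets of members of $\mathcal N_1(B,X)$ is $K_1$-tame.

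## 3. An estimation of the number of regular bases

This section is deterministic. We repeatedly pass to large subfamilies of the regular bases, until the survivors agree on all but $2a$ indices. The first tool uses complementary slackness to separate large primal coordinates from large dual ones.

**Proposition 3.1.** *Let $0<\gamma\le1\le\beta$. Consider a family of bases $B$ with $F\subseteq B$ and $F^*\subseteq B^c$, each with chosen witnesses $x,y$. Suppose $x\le\beta$ outside $F$ and $y\le\beta$ outside $F^*$. Then there are a set $X$ and a subfamily, of relative size at least $(N\beta/\gamma)^{-C}$, on which*

$$\|x_{X^c}\|\le\gamma,\qquad\|y_X\|\le\gamma.$$

*If $F=F^*=\emptyset$, any two members of the subfamily also satisfy $\operatorname{dist}(x-x',L)\le\gamma$ and $\operatorname{dist}(y-y',L^\perp)\le\gamma$.*

**Proof.** By Proposition 2.1, each $x$ is congruent modulo $L$ to a combination of two fixed chosen witnesses, with coefficients in $[-1,1]$. The same holds for $y$ modulo $L^\perp$. Divide the coefficient cube $[-1,1]^4$ into cells of side $\delta=\gamma^2/(8N^2\beta^2)$, and keep the most populous cell.

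For two of its members, $x-x'-p\in L$ and $y-y'-p^*\in L^\perp$. Here $p$ vanishes on $F^*$ and $|p_i|\le2\beta\delta$ outside $F$, and symmetrically for $p^*$. These two vectors are orthogonal, and only indices outside $F\cup F^*$ contribute to their inner product. Since $x^{\mathrm T}y=x'^{\mathrm T}y'=0$, we get

$$x^{\mathrm T}y'+x'^{\mathrm T}y\le8N\beta^2\delta=\gamma^2/N.$$

Let $X$ consist of $F$ and all $i$ such that $x_i>\gamma/\sqrt N$ for some member. Then every member has $y_i\le\gamma/\sqrt N$ on $X$. The last assertion follows from $2\beta\delta\sqrt N\le\gamma$. ∎

The next proposition confines the basic variables that can vanish to a set of size $2k$. Its cost per dimension is a power of $k$, where a direct count of sign patterns would cost a power of $N$.

**Proposition 3.2.** *Let $B$ satisfy (R3), let $X$ be close to $B$, and let $W$ be a subspace of dimension at most $d$. Every primal 2-witness relative to $(B,X)$ lies within $K^{-3}$ of $U(X\cup B)$. Those lying within $K^{-3}$ of $W$ can be divided into at most $K^C\exp(Cd\ell)$ classes, so that the vectors in each class are all positive on a common set $F\subseteq B$ with $|B\setminus F|\le2k$.*

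**Proof.** A 2-witness $x$ has $\operatorname{dist}(x_X,E)\le3K^{-5}$, so the first assertion follows from (2.3). If $k=N$, take $F=\emptyset$. Otherwise we classify separately for each block $J$ and intersect the two classifications.

Let $v$ and $w$ be the projections of $x$ on $U(X\cup B)$ and $W$, and put $\sigma=\max(\|v^\perp\|_\infty,1/K)\le\sqrt N$. We claim that

$$x_i\le\sigma/(2k)\quad\text{for at most }k\text{ indices }i\in J.\tag{3.1}$$

If $x$ is a 2-witness of $B'$, then $|B\setminus B'|\le2j^2$. So at most $3j^2\le k$ coordinates of $x$ in $B$ are $\le1/K$, which settles the case $\sigma=1/K$. In the other case $\delta=\sigma/k\ge2K^{-3}$. Then $v\ge-\delta$, and $x_i\le\delta/2$ implies $v_i\le\delta$. Hence (R3) gives (3.1).

Classify $x$ first by the interval $[\sigma_0,2\sigma_0)$ containing $\sigma$, where $K\sigma_0$ is a power of 2, and by the projection of $x_J$ on $Y_J$, to within $K^{-3}$. This makes at most $K^C$ classes. The vector $w^\perp$ lies in a fixed space of dimension at most $d$ and has $\|w^\perp\|_\infty\le3\sigma_0$. By the usual volume argument, this ball is covered by $(Ck)^d\le\exp(Cd\ell)$ sets of diameter $\sigma_0/(4k)$ in the maximum norm. Refine the classes accordingly.

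Two vectors in one class differ on $J$ by at most $\sigma_0/(4k)+3K^{-3}\le\sigma_0/(2k)$. All of them are therefore positive wherever a fixed one exceeds $\sigma_0/(2k)$. Now apply (3.1). ∎

**Corollary 3.3.** *If $B$ satisfies (R2), (R3) and their duals, and $X$ is close to $B$, then $|\mathcal N_2(B,X)|\le K^{Cj}$. The constant does not depend on $C_1$.*

**Proof.** Apply Proposition 3.2 with $W=U(X\cup B)$, of dimension at most $j^2+7j\le3j^2$, and apply its dual. Given the classes of the two 2-witnesses of $B'$, each of $B\setminus B'$ and $B'\setminus B$ consists of at most $2j^2$ elements of a known set of size at most $2k$. The total count is at most $K^C\exp(Cj^2\ell)$, and (2.2) applies. ∎

**Proposition 3.4.** *Consider a family of bases containing a set $F$ with $|F|\ge m-2k$, each with a chosen primal witness. Suppose these witnesses lie within $\delta$ of a subspace of dimension at most $d$, where $d\ge j$. Then a subfamily of relative size at least $\exp(-Cd\ell)$ has a common subset $F'$ outside which all its witnesses are at most $2(d+1)\delta$.*

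**Proof.** Apply Proposition 2.1 to the projections of the witnesses on the subspace. We obtain at most $d$ fixed witnesses such that every $x$ is within $(d+1)\delta$ of a combination $w$ of them. Put

$$F'=F\cup\{i\notin F:w_i>(d+1)\delta\}.$$

Then $x$ is positive on $F'$ and at most $2(d+1)\delta$ elsewhere. Outside $F$, the fixed witnesses are supported on at most $\min(N,2kd)$ indices in all. So the number of possible sets $F'$ is at most $\sum_{i\le d}\binom{\min(N,2kd)}i\le\exp(Cd\ell)$. ∎

**Theorem 3.5.** *Under (2.2), there are at most $K^{C_2}$ regular bases, where $C_2$ is an absolute constant.*

**Proof.** Choose standard witnesses $x,y$ for each regular basis. We pass to a subfamily a bounded number of times. By (2.2), each passage keeps a fraction at least $K^{-C}$.

*Step 1.* Apply Proposition 3.1 with $F=F^*=\emptyset$, $\beta=1$ and $\gamma=K^{-5}$. By (R1) and its dual, the resulting $X$ is close to every survivor. Fix a survivor $B_0$ as a reference for the rest of the proof. Taking for $p$ the witness of $B_0$, we see that all surviving witnesses are 1-witnesses relative to $(B_0,X)$.

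*Step 2.* Let $\xi\le1$ be the $(a+1)$st smallest coordinate of $x$ on its basis, or $\xi=1$ if $m\le a$. Define $\eta$ in the same way from $y$. We shall find a common subset $F_1$ of the surviving bases such that

$$x/\xi\le K^C\quad\text{outside }F_1.\tag{3.2}$$

If $\xi\ge K^{-4}/K_1$ for at least half of the family, keep that half and take $F_1=\emptyset$.

Otherwise keep the other half. Deleting the $a$ smallest basic coordinates changes $x$ by at most $\sqrt a\,\xi$. Hence (R4) for $B_0$ gives a single subspace $W$, of dimension at most $j+1$, with

$$\operatorname{dist}(x,W)\le(K_1+1)\sqrt a\,\xi\le KK_1\xi\le K^{-3}.$$

Proposition 3.2 provides a common set $F$ with $|F|\ge m-2k$. Proposition 3.4, applied to the vectors $x/\xi$ with $\delta=KK_1$, now gives (3.2). In the same way we obtain a set $F_1^*$ for the vectors $y/\eta$.

*Step 3.* Apply Proposition 3.1 to $x/\xi$ and $y/\eta$, with $F_1$, $F_1^*$, $\beta=K^C$ and $\gamma=K^{-5}$. Call the resulting set $X'$. Each rescaled witness is at least 1 on all but at most $a$ indices of its support. So every survivor $B$ has $|B\setminus X'|\le a$ and $|X'\setminus B|\le a$.

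By (R2) for a survivor, $\dim U(X')\le12j$. By (2.3), each $x/\xi$ is within $(K+1)\gamma\le K^{-3}$ of $U(X')$, and hence so is each $x$. Apply Proposition 3.2 with $W=U(X')$, and then Proposition 3.4 to the vectors $x/\xi$ with $\delta=K^{-3}$. We get a common subset $F_2$ of the surviving bases outside which $x/\xi<1$. Thus $|F_2|\ge m-a$.

Dually, we get a set of at least $n-a$ indices that belong to no survivor. At most $2a$ indices remain undecided, so there are at most $2^{2a}\le K^{10}$ survivors. ∎

## 4. An estimation of the number of irregular bases

For a fixed $B$, we compare the probability that $B$ belongs to $\mathcal B$ and is irregular with the probability that it belongs to $\mathcal B$. We never have to evaluate the latter. Condition (R3) is handled by spherical symmetry.

**Proposition 4.1.** *The probability that $B\in\mathcal B$, (R2) holds and (R3) fails is at most $K^{-j^2}\Pr(B\in\mathcal B)$.*

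**Proof.** We may assume $k<N$. Fix $X$ and $J$; there are at most $2N^{2j^2}$ choices.

Let $O$ be an orthogonal map of $R^J$ fixing $e_J$, extended by the identity on the other coordinates. Apply it to the corresponding columns of $A$ and entries of $c$, or to the corresponding rows of $A$ and entries of $b$. This preserves the distribution of the data and replaces $(E,E^*,U(X))$ by their images under $O$.

Condition on $\Pi_B$ and $\Pi_B^*$, which decide whether $B\in\mathcal B$. The conditional distribution is invariant under the maps $O$ that fix $Y_J$ pointwise. Condition also on the dimension $d$ of $\{v^\perp:v\in U(X)\}$; by (R2) we need only consider $1\le d\le3j^2$. This space is then distributed as the range of $PG$, where $P$ projects $R^J$ orthogonally to $Y_J$ and $G$ is a standard normal $|J|\times d$ matrix.

Put $M=k^{1/4}$ and $\delta_0=M/k$. All rows of $G$ and of $PG$ have norm at most $M$, except with probability

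$$4Nd\exp\{-M^2/(2d)\}\le K^{-2j^2}.$$

Outside this event, a violation of (R3) can be scaled so that $v_J=p+G\theta$ with $p\in Y_J$ and $\|\theta\|=1$. Then $\delta\le\delta_0$.

Replace $\theta$ by the nearest point of a fixed $(1/k)$-net of the sphere, of size at most $(3k)^d$, and write $g$ for the image of that point under $G$. Replace $p$ by a fixed representative of its pattern for the inequalities $p_i>t\delta_0$, where $i\in J$ and $t=-2k,\dots,2k$. There are at most $(CNk)^3$ patterns. Each $p_i$ either moves by at most $\delta_0$ or stays above $2M$. After these replacements,

$$\|g\|_\infty\le M,\qquad p+g\ge-3\delta_0,\qquad p_i+g_i\le3\delta_0\ \text{ for more than }k\text{ indices}.\tag{4.1}$$

For a fixed net point and a fixed representative, the $g_i$ are independent standard normal variates. Give index $i$ weight $0$ if $p_i+g_i<-3\delta_0$, weight $3/2$ if $|p_i+g_i|\le3\delta_0$ and $|g_i|\le M$, and weight $1$ otherwise. Since $M\delta_0=k^{-1/2}$, a shift by $6\delta_0$ changes the normal density on $[-M,M]$ by a factor of at most 2. So weight $0$ is at least half as likely as weight $3/2$, and each weight has mean at most 1. By Markov's inequality for the product of the weights, (4.1) has probability at most $(2/3)^k$.

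Finally, $(3k)^d(CNk)^3(2/3)^k\le K^{-2j^2}$. Summing over $X$ and $J$ finishes the proof. ∎

For the other conditions we rewrite the program so that the identity matrix and the starting point also have densities.

**Proposition 4.2.** *Let $0<\tau\le N^{-10}$ and $\Lambda=\tau^{-C}$, with $C\ge1$ large enough. There is a random vector $Z=(\Gamma,b^1,b^2,c^1,c^2)$, with $\Gamma\in R^{m\times N}$, $b^i\in R^m$ and $c^i\in R^N$, which has a density $f$ and determines $(A,b,c)$ and a diagonal matrix $D$. There is also a set $\Omega$, with $\Pr(Z\notin\Omega)\le\exp(-N^4)$, on which the following hold.*

1. *$\|D-I\|\le\sqrt\tau$, $\|Z\|\le\Lambda$, and the singular values of $\Gamma$ are at least $1/2$.*
2. *With $V=\operatorname{span}(b^1,b^2)$,*
$$L=D\ker\Gamma,\qquad E=D\{x:\Gamma x\in V\},\qquad E^*=D^{-1}(\operatorname{range}\Gamma^{\mathrm T}+\operatorname{span}(c^1,c^2)).$$
3. *$f(Z')\ge f(Z)/2$ whenever $\|Z'-Z\|\le1/\Lambda$.*

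**Proof.** Let the entries of $\Theta-I\in R^{m\times m}$, of the diagonal of $D-I$, and of $s^1,s^2\in R^m$ be independent centered normal variates with standard deviation $\tau$. Put

$$\Gamma=\Theta[A\ I]D,\qquad b^1=\Theta b,\qquad b^2=\Theta e,$$
$$c^1=D([A\ I]^{\mathrm T}s^1+(c,0)),\qquad c^2=D([A\ I]^{\mathrm T}s^2+(e,0)).$$

At most $2N^2$ standard normal variates are involved. Let $\Omega$ be the image of the event that their vector has norm at most $N^3$. The probability estimate and assertions 1 and 2 are immediate.

The map has a rational inverse. Split $\Gamma$, $D$ and $c^i$ into structural and slack parts, with subscripts 1 and 2. The equation $\Gamma_2^{-1}b^2=D_2^{-1}e$ gives $D_2$. We then obtain

$$\Theta=\Gamma_2D_2^{-1},\quad AD_1=\Theta^{-1}\Gamma_1,\quad s^i=D_2^{-1}c^i_2,\quad D_1e=c^2_1-(AD_1)^{\mathrm T}s^2,$$

and finally $A$, $b$ and $c$.

These formulas use a bounded number of sums, products and inverses. On $\Omega$, every inverted matrix is within $1/4$ of the identity. Hence, in an $N^{-C}$-neighborhood of $\Omega$, the first two derivatives of the inverse map are bounded by $N^C$, and so is the inverse of its Jacobian matrix. By the change of variables formula, $\|\nabla\ln f\|\le N^C\tau^{-2}$ there. This gives assertion 3. ∎

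Fix $B$. When $\Gamma_B$ is nonsingular, define $\theta=(x^i,\pi^i,y^i)_{i=1,2}$ by

$$b^i=\Gamma x^i,\qquad c^i=\Gamma^{\mathrm T}\pi^i+y^i,\qquad x^i\in R^B,\quad y^i\in R^{B^c}.$$

Let $\mathcal A_B$ be the event that $\operatorname{span}(x^1,x^2)$ contains a vector positive on $B$ and $\operatorname{span}(y^1,y^2)$ contains a vector positive on $B^c$. On $\Omega$ these spans are $D^{-1}\Pi_B$ and $D\Pi_B^*$, so there $\mathcal A_B$ is the event $B\in\mathcal B$.

**Proposition 4.3.** *With $\tau=N^{-10}$, the probability that $Z\in\Omega\cap\mathcal A_B$ and (R1) fails is at most $K^{-j^2/2}\Pr(\mathcal A_B)$.*

**Proof.** If (R1) fails, there are a set $S\subseteq B$ of size $j^2+1$ and a vector $x\in\operatorname{span}(x^1,x^2)$, positive on $B$, with $\sum x_i=1$ and $x\le4/K$ on $S$. Fix $S$, and let $\Omega'$ be the corresponding part of $\Omega\cap\mathcal A_B$.

Choose $h$ uniformly in $[0,\Lambda^{-3}]^S$, and put

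$$g=I+he_B^{\mathrm T},\qquad Z_h=(\Gamma g^{-1},b^1,b^2,g^{-\mathrm T}c^1,g^{-\mathrm T}c^2).$$

This transformation replaces $x^i$ by $gx^i$ and leaves $y^i$ unchanged, so it maps $\mathcal A_B$ into itself. It moves points of $\Omega$ by at most $1/\Lambda$, and its Jacobian is $(1+\sum h_i)^{-m-2}\ge1/2$. Therefore

$$\Pr(\Omega')\le4\int_{\mathcal A_B}f(Z')\,\Pr\nolimits_h\{Z'=Z_h\text{ for some }Z\in\Omega'\}\,dZ'.$$

In the inner event, $gx=x+h$ belongs to a space of dimension at most 2 determined by $Z'$. Apply Proposition 2.1 to the coordinate functionals of $S$ on this space. Once two suitable coordinates of $h$ are given, each of the others is confined to an interval of length $24/K$. Summing over $S$ gives the factor $4N^{j^2+1}(24\Lambda^3/K)^{j^2-1}\le K^{-j^2/2}$. ∎

Next we perturb the matrix without moving the witnesses. Given $Z$, let $P$ and $Q$ be the orthogonal projections with kernels $\operatorname{span}(\pi^1,\pi^2)$ and $\operatorname{span}(x^1,x^2)$. Both kernels have dimension 2 almost everywhere. For a standard normal $m\times N$ matrix $G$, put

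$$H=\varepsilon PGQ,\qquad\varepsilon=1/(2N\Lambda).$$

Write $Z+H$ for the result of replacing $\Gamma$ by $\Gamma+H$. Then $Z+H$ has the same $\theta$ and the same $V$ as $Z$.

**Proposition 4.4.** *For every measurable $\Omega'\subseteq\Omega\cap\mathcal A_B$,*

$$\Pr(\Omega')\le4\Pr(\mathcal A_B)\ \operatorname*{ess\,sup}_Z\ \Pr\nolimits_G\{Z+H\in\Omega',\ \|G\|_F\le2N\}.$$

**Proof.** In the coordinates $(\Gamma,\theta)$ the density is $\phi(\Gamma,\theta)=f(Z)|\det\Gamma_B|^4$, and $\mathcal A_B$, $P$, $Q$ depend on $\theta$ only. Let $\mathbb E'$ denote expectation over $G$ conditioned on $\|G\|_F\le2N$, an event of probability at least $1/2$.

The determinant of $(\Gamma+H)_B$ is affine in each entry of $G$, and the conditional law is invariant under a change of sign of any entry. So the mean of this determinant is $\det\Gamma_B$. Jensen's inequality and Proposition 4.2(3) give

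$$\phi(\Gamma,\theta)\le2\,\mathbb E'\phi(\Gamma+H,\theta)\qquad\text{on }\Omega.$$

Integrate over $\Omega'$. For fixed $\theta$ and $G$, take $\Gamma+H$ as the new variable, and then replace $G$ by $-G$. This gives

$$\Pr(\Omega')\le2\int_{\mathcal A_B}f(Z)\,\mathbb E'\,\mathbf 1\{Z+H\in\Omega'\}\,dZ.$$

Removing the conditioning costs another factor of 2. ∎

**Proposition 4.5.** *Fix $Z$, a number $K'\ge\Lambda^{10}$, and a family $\mathcal L$ of index sets of size at most $m-a$. The probability, over $G$, that $Z+H\in\Omega$ and $\mathcal L$ is not $K'$-tame for $Z+H$ is at most*

$$|\mathcal L|^j(\Lambda^9/K')^{2j^2}.$$

**Proof.** Write $\Gamma'=\Gamma+H$ and $K_0=K'/(4\Lambda)$. Consider the vectors $z$ that are supported in a member of $\mathcal L$ and satisfy $\operatorname{dist}(\Gamma'z,V)\le1$. If all their images $Qz$ were within $K_0$ of a subspace $W_0$ of dimension $j-1$, then $W=D(W_0+\ker Q)$ would show that $\mathcal L$ is $K'$-tame.

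So, in our event, no such $W_0$ exists. By compactness, this is already true for a finite set of the vectors $z$. From it choose $z_1,\dots,z_j$ maximizing the volume spanned by the $Qz_i$. Each $Qz_i$ is then at distance more than $K_0$ from the span of the others. Let $S_i\in\mathcal L$ contain the support of $z_i$.

*Reduction to $j$ dimensions.* Apply Proposition 2.1 to the coordinate functionals on $\operatorname{span}(z_1,\dots,z_j)+\ker Q$. We get a set $I$ of $j+2$ indices such that $\|z\|\le N\|z_I\|$ on this space. Let $M$ be the orthogonal complement of $(\ker Q)_I$ in $R^I$. It has dimension $j$ and lies in the range of $Q$. The projections of the $z_i$ on $M$ form a matrix whose least singular value is at least $K_0/(N\sqrt j)$.

Round these projections to points $v_i$ of the lattice generated by a fixed orthonormal basis of $M$. The least singular value remains at least $\Delta_0=K_0/N^2$.

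Let $V_i$ be a subspace of the range of $P$, of dimension $4j$, orthogonal to

$$V+\Gamma'\big((\ker Q)_I+R^{S_i\setminus I}\big).$$

It exists because $a-6\ge4j$. Given $I$ and $S_i$, it can be chosen as a function of the restriction of $G$ to $M^\perp$, which is independent of the restriction to $M$. If $P_i$ is the projection on $V_i$, then

$$\|P_i\Gamma'v_i\|\le1+\Lambda\sqrt j\le\Lambda^2\qquad(i=1,\dots,j).\tag{4.2}$$

*Counting.* Renumber so that each $v_i$ is, among the remaining vectors, the farthest from the span of its predecessors. Call this distance $d_i$. Let $\Delta_i\le d_i<2\Delta_i$, where $\Delta_i\in\{\Delta_0,2\Delta_0,4\Delta_0,\dots\}$.

Given its predecessors, $v_i$ lies in a box with half-sides $2\Delta_1,\dots,2\Delta_{i-1}$ in their Gram–Schmidt directions and $2\Delta_i$ in the other directions. Hence at most $\prod_i(5\Delta_i)^{2j}$ lattice sequences correspond to given $\Delta_1,\dots,\Delta_j$.

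Fix $I$, the sets $S_i$ and such a sequence. Condition on $G$ restricted to $M^\perp$ and on $Gv_1,\dots,Gv_{i-1}$. Then $P_i\Gamma'v_i$ is normal in $V_i$, with covariance $\varepsilon^2d_i^2$ times the identity. So (4.2) has probability at most $\prod_i(\Lambda^2/(\varepsilon\Delta_i))^{4j}$. The total probability is at most

$$N^{j+2}|\mathcal L|^j\Big[\sum_\Delta\Big(\frac{5\Lambda^4}{\varepsilon^2\Delta}\Big)^{2j}\Big]^j\le N^{j+2}2^j|\mathcal L|^j\Big(\frac{80N^4\Lambda^7}{K'}\Big)^{2j^2}.$$

Since $\Lambda\ge N^{10}$, the claim follows. ∎

**Proposition 4.6.** *For a suitable absolute constant $C_1$, each of the following events has probability at most $K^{-j^2}\Pr(\mathcal A_B)$.*

1. *With $\tau=N^{-10}$: $Z\in\Omega\cap\mathcal A_B$ and (R2) fails.*
2. *With $\tau=K^{-12}$: $Z\in\Omega\cap\mathcal A_B$, conditions (R2), (R3) and their duals hold, and (R4) fails.*

**Proof.** There are at most $N^{4j^2}$ sets $X$ close to $B$. Fix one.

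(1) Fix $S\subseteq X$ of size $\min(|X|,\max(m-a,0))$. If $\{S\}$ is $K$-tame, then $\dim U(S)\le j+1$, since $U(S)$ contains no nonzero vector orthogonal to $W$. Interlacing of eigenvalues then gives $\dim U(X)\le j+1+|X\setminus S|$, which implies the inequality in (R2). Tameness is trivial if $S$ is empty. Otherwise apply Propositions 4.4 and 4.5 with $K'=K$. The resulting factor is $4N^{4j^2}(\Lambda^9/K)^{2j^2}\le K^{-j^2}$.

(2) Let $\Omega'$ be the event in question for this $X$. The family in (R4) depends on the matrix, so we must first enclose it in a fixed one. Fix $Z$, and consider any two points $Z+H$ and $Z+H'$ of $\Omega'$ with $\|G\|_F,\|G'\|_F\le2N$. They have the same $\theta$, and their matrices differ by at most $2/\Lambda$.

By Proposition 4.2, every vector $z$ in one of the spaces $L,L^\perp,\Pi_B,\Pi_B^*$ of the first point is within $CK^{-6}\|z\|$ of the corresponding space of the second. Thus a 1-witness at the first point is a 2-witness at the second.

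Keep the second point fixed, and let $\mathcal L$ consist of the $(m-a)$-subsets of the members of its $\mathcal N_2(B,X)$. By Corollary 3.3, $|\mathcal L|\le K^{Cj}$. For every choice of the first point, $\mathcal L$ contains the family in (R4), and so is not $K_1$-tame. Propositions 4.4 and 4.5 give the factor

$$4N^{4j^2}K^{Cj^2}(\Lambda^9/K_1)^{2j^2}.$$

Here $\Lambda$ is a fixed power of $K$, so a sufficiently large $C_1$ makes this at most $K^{-j^2}$. ∎

**Theorem 4.7.** *There is an absolute constant $C$ such that, in Smale's model with $m,n\ge2$ and $N^C\le T\le2^N$,*

$$\Pr(\nu\ge T)\le\exp\Big\{-\frac{\ln^3T}{C\omega^2}\Big\},\qquad\omega=\min\Big\{\ln\ln T,\ \ln\frac{3N}{\ln T}\Big\}.$$

*For $T>2^N$ the probability is zero.*

**Proof.** Put

$$K=T^{1/(C_2+1)},\qquad t=\ln K,\qquad\omega_0=\min\{\ln t,\ln(3N/t)\},\qquad j=\lfloor t/(14\omega_0)\rfloor.$$

Then $1\le\omega_0\le C\omega$. If the constant in the theorem is large, then $K\ge N^{C_0}$ and $j$ exceeds any prescribed constant.

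We check that $j\ell\le t$. If $\omega_0=\ln t$, this follows from $\ell\le14\ln t$. Otherwise, since $s\ln(3N/s)$ increases for $s\le N$,

$$j\ell\le j\ln\frac{3N}j\le\frac t{14\omega_0}\big(\omega_0+\ln(14\omega_0)\big)\le t.$$

So (2.2) holds.

Let $\mu=\mathbb E|\mathcal B|\ge1$, and let $\mu'$ be the expected number of irregular members of $\mathcal B$. For either value of $\tau$,

$$\sum_B\Pr(\mathcal A_B)\le\mu+2^N\exp(-N^4)\le2\mu.$$

Sum Propositions 4.1, 4.3, 4.6 and their duals over all $B$. Since $j^2\ln K\le N^3$, we get

$$\mu'\le CK^{-j^2/2}\mu+C2^N\exp(-N^4)\le K^{-j^2/3}\mu.$$

By Theorem 3.5, $\mu\le K^{C_2}+\mu'$, and hence $\mu\le2K^{C_2}$. By (2.1), the event $\nu\ge T$ forces $|\mathcal B|>K^{C_2}$, and so forces an irregular basis. Therefore

$$\Pr(\nu\ge T)\le\mu'\le2K^{C_2-j^2/3}\le\exp(-j^2t/4),$$

which is the required bound. ∎

## 5. The lower estimate

We use the triangular example of Klee and Minty [11] and Murty [14, 15]; see [9] for another version. What we need is that it tolerates errors that are only exponentially small in its dimension.

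Let $A^0$ be the $r\times r$ lower triangular matrix with ones on the diagonal and twos below it. Put $b_i^0=5^i$ and $c_i^0=2^r-2^i$.

**Proposition 5.1.** *For each odd integer $t$ with $|t|<2^r$, the problem of maximizing $(c^0-te)^{\mathrm T}u$ subject to $A^0u\le b^0$, $u\ge0$ has a strictly optimal basis. These $2^r$ bases are distinct. Their basic variables and nonbasic reduced costs lie in $[1,5^r]$, and their inverse matrices have entries at most $4r$ in absolute value.*

**Proof.** Put $\gamma_r=-t$ and $\gamma_{i-1}=2^{i-1}-|\gamma_i|$. Each of $\gamma_1,\dots,\gamma_r$ is odd, and $|\gamma_i|<2^i$. Their signs determine $t$, because $|\gamma_1|=1$ and $|\gamma_i|=2^{i-1}-\gamma_{i-1}$.

Take the multipliers $\pi_i=\max(\gamma_i,0)$. Downward induction gives $\gamma_i=c_i^0-t-2\sum_{l>i}\pi_l$, so the reduced cost of $u_i$ is $\max(-\gamma_i,0)$. Let the basis contain $u_i$ if $\gamma_i>0$, and the $i$th slack otherwise. By induction, the $i$th basic variable is $5^i-2\sum_{l<i}u_l\in[5^i/2,5^i]$.

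Finally, every principal submatrix of $A^0$ has the same form as $A^0$, and its inverse has entries $0$, $1$ and $\pm2$. This gives the bound on the inverse of the basis matrix. ∎

**Theorem 5.2.** *There is an absolute constant $C$ such that, in Smale's model, every integer $T$ with $N^C\le T<2^{\min(m,n)}$ satisfies*

$$\Pr(\nu\ge T)\ge\exp\{-C\ln^3T\}.$$

**Proof.** Let $r$ be the least integer with $2^r>T$. Then $r$ is large, $r\le\min(m,n)$ and $N\le2^r$. Put $\lambda_0=10r$ and $s=20^{-r}$.

Require the leading $r\times r$ block of $A$ and the first $r$ entries of $b$ and $c$ to be, entry by entry, within $100^{-r}$ of

$$A^0,\qquad5^{-r}b^0-\lambda_0e,\qquad sc^0+\lambda_0e,$$

respectively. This has probability at least $\exp(-Cr^3)$. Require also that the vectors $(b_i,A_{i1},\dots,A_{ir})$ for $i>r$, and $(c_l,A_{1l},\dots,A_{rl})$ for $l>r$, all have norm at most $2r$. This independent event has probability at least $1-N2^{(r+1)/2}\exp(-r^2)\ge1/2$.

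Let $\lambda=\lambda_0+st$, with $t$ as in Proposition 5.1. The leading subprogram has right-hand side $5^{-r}b^0+O(10^{-r})$ and objective $s(c^0-te)+O(100^{-r})$. Without the errors, the basis of Proposition 5.1 has basic variables at least $5^{-r}$ and nonbasic reduced costs at least $20^{-r}$. The errors, including those in the matrix, change these by at most $r^C10^{-r}$ and $r^C100^{-r}$, respectively. So the basis remains strictly optimal, with $\|u\|,\|\pi\|\le2$.

Every other row has slack at least $\lambda-2\sqrt5\,r>0$, and every other column has reduced cost at least as large. Adding the remaining slacks therefore gives a strictly optimal basis of the whole program. Thus $\nu_0\ge2^r$, and $\nu\ge T$ by (2.1). ∎

**Corollary 5.3.** *For fixed $0<\alpha<1$ and $m=n\to\infty$,*

$$\Pr(\nu\ge2^{\alpha n})=\exp\{-\Theta(n^3)\}.$$

**Proof.** For $T=\lceil2^{\alpha n}\rceil$, the quantity $\omega$ in Theorem 4.7 is bounded in terms of $\alpha$. Theorem 5.2 gives the other direction. ∎

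**Corollary 5.4.** *For $m,n\ge2$ and $q\ge2$,*

$$(\mathbb E\nu^q)^{1/q}\le N^C\exp\{C\sqrt q\ln q\}.$$

*If $C\ln^2N\le q\le\min(m,n)^2$, then also $(\mathbb E\nu^q)^{1/q}\ge\exp\{\sqrt q/C\}$.*

**Proof.** For $T\ge T_0=N^C\exp\{C\sqrt q\ln q\}$, Theorem 4.7 gives $\Pr(\nu\ge T)\le T^{-2q}$. Integration yields $\mathbb E\nu^q\le T_0^q+1$.

For the lower bound, apply Theorem 5.2 with $T=\lceil\exp(\sqrt q/C')\rceil$, where $C'$ is a large constant. Then $\mathbb E\nu^q\ge T^q\exp(-C\ln^3T)\ge T^{q/2}$. ∎

## 6. Conclusion

In Smale's model, the rare long runs discussed in [13] do not make the mean superpolynomial. For square problems they first have this effect on $(\mathbb E\nu^q)^{1/q}$ when $q=(\ln N)^{2+o(1)}$. Throughout the range $N^C\le T<2^{\min(m,n)}$, a planted Klee–Minty cube accounts for the logarithm of the tail probability, up to a factor $O((\ln\ln T)^2)$.

We have removed that factor only when $T$ is exponential in $N$. It arises in Propositions 3.2 and 3.4, which spend $\exp(Cd\ell)$ classes on a space of dimension $d$. We have also made no attempt to reduce the exponent in the threshold $N^C$.

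Megiddo's bound on the mean depends only on the smaller dimension, whereas our threshold depends on $m+n$. We do not know whether the upper bound of Theorem 4.7 holds, uniformly in the larger dimension, for all $T\ge\min(m,n)^C$.
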